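\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\title{A Dissipation Inequality Approach to\\
Suboptimal Distributed $\mathcal{H}_2$ Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the two design theorems of Jiao,
Trentelman and Camlibel for suboptimal distributed $\mathcal{H}_2$ control.
The setting is theirs: identical stabilizable linear agents, a cost in
standard form, a connected undirected weighted graph, and a static diffusive
protocol whose gain comes from one Riccati inequality. We first settle the
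solvability of this inequality by completing a square. We then show that
every positive semidefinite solution yields a dissipation inequality for the
whole network, from which both state synchronization and the cost bound
follow. The network is not decomposed into auxiliary systems, and one
computation covers the parameter ranges of both theorems.
\end{abstract}

\section{Introduction}\label{sec_intro}

A basic task in the control of multi-agent systems is to bring the agents to
agreement using only differences between neighbors \citep{OM2004}. When
disturbances act on the agents, the quality of a protocol can be measured by
an $\mathcal{H}_2$ cost. The graph constrains the structure of the feedback,
so minimizing this cost is in general a non-convex problem. One therefore
asks for a synchronizing protocol whose cost stays below a prescribed level.

In \citet{JTC2018}, two designs of such protocols were given for $N$
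identical stabilizable linear agents on a connected undirected graph, with
the cost in standard form. The designs correspond to two ranges of a scalar
parameter, and each needs one Riccati inequality of the size of a single
agent. The proof has four stages. The $\mathcal{H}_2$ cost of a stable system
is characterized by Lyapunov inequalities. The network is then transformed
into $N-1$ auxiliary systems whose costs add up to the network cost, and a
criterion from \citet{LDCH2010} relates their stability to synchronization.
Next, the prescribed level is divided among these systems. Finally, the
Riccati solution is shown to serve all of them.

Decoupling of this kind was used earlier for $\mathcal{H}_2$ performance
regions in \citet{LDC2011}, and later work has retained it. In
\citet{JTC2020b}, it underlies the extension to dynamic output feedback,
where the same two parameter ranges occur. In \citet{GJLH2023}, it is applied
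to containment control.

A second line of work argues with Lyapunov functions. Bounding a cost by
integrating a dissipation inequality is classical; see \citet{Willems1972}
and \citet{CP1972}. Quadratic forms in the deviations from the average were
used to prove consensus in \citet{OM2004} and synchronization of passive
linear agents in \citet{SS2009}; see also \citet{WC1995}. The closest
argument to ours is that of \citet{XFLZ2018}, where a linear quadratic
consensus cost is bounded under a different Riccati condition. The Lyapunov
function there is the one used below, but it is differentiated mode by mode
after a change of coordinates. The same quadratic form describes the
admissible initial states in \citet{JTC2020a}, where it is reassembled from
the decoupled systems.

In this paper, we prove both theorems of \citet{JTC2018}, under their
original assumptions, from a single dissipation inequality in the original
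coordinates. The first three stages listed above are not needed, and the two
parameter ranges are treated together. We also prove the solvability of the
Riccati inequality, which is asserted there without proof. The Lyapunov
function and the individual tools are known, and the contribution is the
shorter route to the theorems. We are not aware of an earlier proof of them
that avoids decoupling the network.

Section~\ref{sec_prelim} fixes notation, and Section~\ref{sec_prob} recalls
the problem. Section~\ref{sec_single} treats the Riccati inequality for one
agent. The main theorem and its proof are in Section~\ref{sec_main}, and
Section~\ref{sec_concl} contains closing comments.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notation}

All matrices are real, $I_n$ is the $n\times n$ identity, $\mathbf{1}$ is the
vector of $N$ ones, and $\|\cdot\|$ is the Euclidean norm. For symmetric
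matrices, $Y\le Z$ means that $Z-Y$ is positive semidefinite, and $Y<Z$ that
it is positive definite. The Kronecker product satisfies
\[
(Y\otimes Z)(Y'\otimes Z')=YY'\otimes ZZ',\quad
(Y\otimes Z)^\top=Y^\top\otimes Z^\top,\quad
\tr(Y\otimes Z)=\tr(Y)\tr(Z).
\]
If $Y\ge0$ and $Z\ge0$, then $Y\otimes Z\ge0$. Hence taking the Kronecker
product with a positive semidefinite matrix, on either side, preserves the
order $\le$.

\subsection{Graph Theory}

Throughout, the graph is simple, undirected and connected, with $N\ge2$ nodes
and weighted adjacency matrix $[a_{ij}]$. Its Laplacian is $\Lap=RWR^\top$,
where $R$ is an oriented incidence matrix and $W$ is the diagonal matrix of
the positive edge weights. We have $\Lap\mathbf{1}=0$, and the eigenvalues of
$\Lap$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The orthogonal
projection onto $\mathbf{1}^\perp$ is
\[
\Pi:=I_N-\tfrac1N\mathbf{1}\mathbf{1}^\top .
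\]
It satisfies $\Pi\Lap=\Lap\Pi=\Lap$ and $\tr(\Pi)=N-1$.

\section{Problem Formulation}\label{sec_prob}

Following \citet{JTC2018}, consider the agents
\begin{equation}\label{agents}
\dot x_i=Ax_i+Bu_i+Ed_i,\qquad z_i=Cx_i+Du_i,\qquad i=1,\dots,N,
\end{equation}
with states $x_i\in\mathbb{R}^n$, inputs $u_i\in\mathbb{R}^m$, outputs
$z_i\in\mathbb{R}^p$ and disturbances $d_i\in\mathbb{R}^q$. Write $x,u,z,d$
for the stacked vectors. For a gain $K\in\mathbb{R}^{m\times n}$, the
protocol is\footnote{The theorems of \citet{JTC2018} refer to the stacked
form $u=(\Lap\otimes K)x$. The agentwise formula printed there has the
opposite sign.}
\begin{equation}\label{protocol}
u=(\Lap\otimes K)x,\qquad\text{that is,}\qquad
u_i=K\sum_{j=1}^N a_{ij}(x_i-x_j).
\end{equation}

\begin{defn}
Protocol \eqref{protocol} \emph{achieves state synchronization} if every
closed-loop trajectory with $d=0$ satisfies $x_i(t)-x_j(t)\to0$ as
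$t\to\infty$, for all $i,j$.
\end{defn}

Performance is measured on $\zeta=(W^{1/2}R^\top\otimes I_p)z$, the vector of
weighted output differences along the edges. The controlled network is
$\dot x=\tilde Ax+\tilde Ed$, $\zeta=\tilde Cx$, where
\begin{equation}\label{network}
\begin{gathered}
\tilde A=I_N\otimes A+\Lap\otimes BK,\qquad \tilde E=I_N\otimes E,\\
\tilde C=W^{1/2}R^\top\otimes C+W^{1/2}R^\top\Lap\otimes DK .
\end{gathered}
\end{equation}
Its $\mathcal{H}_2$ cost is
\begin{equation}\label{cost}
J(K)=\int_0^\infty\tr\big[T_K^\top(t)T_K(t)\big]\,dt,\qquad
T_K(t)=\tilde Ce^{\tilde At}\tilde E .
\end{equation}

\begin{prob}\label{problem}
Given $\gamma>0$, find $K$ for which \eqref{protocol} achieves state
synchronization and $J(K)<\gamma$.
\end{prob}

\section{The Riccati Inequality for a Single Agent}\label{sec_single}

The gain will be built from a solution of
\begin{equation}\label{riccati}
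\Phi(P):=A^\top P+PA-\rho\,PBB^\top P+\lambda_N C^\top C<0
\end{equation}
for a suitable number $\rho$. The following lemma is standard, and its proof
uses the completion of squares familiar from \citet{Kleinman1968}.

\begin{lem}\label{lem_riccati}
Let $(A,B)$ be stabilizable and $\rho>0$. Then \eqref{riccati} has a solution
$P\ge0$, and every such solution is positive definite.
\end{lem}

\begin{proof}
Choose $F$ such that $A_F:=A+BF$ is Hurwitz. Put
$S:=I_n+\lambda_NC^\top C+\rho^{-1}F^\top F$ and
$P:=\int_0^\infty e^{A_F^\top t}Se^{A_Ft}\,dt\ge0$. Then
$A_F^\top P+PA_F=-S$, and so
\[
\Phi(P)=-I_n-\rho^{-1}(F+\rho B^\top P)^\top(F+\rho B^\top P)<0 .
\]
If $P\ge0$ is any solution and $Pv=0$, then
$v^\top\Phi(P)v=\lambda_N\|Cv\|^2\ge0$, which forces $v=0$.
\end{proof}

\section{Suboptimal Distributed $\mathcal{H}_2$ Control of the
Network}\label{sec_main}

We now turn to Problem~\ref{problem}. The next theorem combines the two
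design theorems of \citet{JTC2018}; the correspondence is checked in
Remark~\ref{rem_cases}.

\begin{thm}\label{main}
Consider the agents \eqref{agents} on a connected, simple undirected weighted
graph, with cost \eqref{cost}. Assume that $(A,B)$ is stabilizable and that
the cost is in standard form, i.e.\ $D^\top C=0$ and $D^\top D=I_m$. Let
$0<c<2/\lambda_N^2$, and put
\[
f(s):=2cs-c^2s^3,\qquad \rho:=\min\{f(\lambda_2),f(\lambda_N)\}.
\]
Then \eqref{riccati} has a solution $P\ge0$. For every such $P$, protocol
\eqref{protocol} with $K:=-cB^\top P$ achieves state synchronization, and
\begin{equation}\label{bound}
J(K)\le(N-1)\tr(E^\top PE).
\end{equation}
In particular, $J(K)<\gamma$ whenever $\tr(E^\top PE)<\gamma/(N-1)$.
\end{thm}

\begin{proof}
On $[\lambda_2,\lambda_N]$ the function $f(s)=cs(2-cs^2)$ is positive and
concave, so $f\ge\rho>0$ there. Consequently
\begin{equation}\label{graph_ineq}
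2c\Lap-c^2\Lap^3\ge\rho\,\Pi,\qquad \Lap\le\lambda_N\Pi,
\end{equation}
because all these symmetric matrices vanish on $\mathbf{1}$, while on
$\mathbf{1}^\perp$ the matrix $\Pi$ is the identity and $\Lap$ has its
eigenvalues in $[\lambda_2,\lambda_N]$.

By Lemma~\ref{lem_riccati}, solutions $P\ge0$ of \eqref{riccati} exist and
are positive definite. Take any of them, choose $\epsilon>0$ so small that
$\Phi(P)\le-\epsilon P$, and put $X:=\Pi\otimes P$. From \eqref{network},
using $\Pi\Lap=\Lap=RWR^\top$ and the standard form, we get
\begin{align*}
\tilde A^\top X+X\tilde A&=\Pi\otimes(A^\top P+PA)-2c\Lap\otimes PBB^\top P,\\
\tilde C^\top\tilde C&=\Lap\otimes C^\top C+c^2\Lap^3\otimes PBB^\top P .
\end{align*}
Adding these and applying \eqref{graph_ineq} gives
\[
\tilde A^\top X+X\tilde A+\tilde C^\top\tilde C\le\Pi\otimes\Phi(P)
\le-\epsilon X .
\]
Thus, along every trajectory with $d=0$, the function $V:=x^\top Xx\ge0$
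satisfies the dissipation inequality
\begin{equation}\label{dissipation}
\dot V+\|\zeta\|^2\le-\epsilon V .
\end{equation}

Dropping $\|\zeta\|^2$ in \eqref{dissipation} gives
$V(t)\le e^{-\epsilon t}V(0)\to0$. Since $P>0$ and
$V=\sum_i(x_i-\bar x)^\top P(x_i-\bar x)$ with $\bar x:=\frac1N\sum_jx_j$,
the states synchronize.

Dropping $-\epsilon V$ instead and integrating gives
$\int_0^\infty\|\tilde Ce^{\tilde At}x_0\|^2dt\le x_0^\top Xx_0$ for every
initial state $x_0$. Summing over the columns $x_0$ of $\tilde E$, we obtain
\[
J(K)\le\tr(\tilde E^\top X\tilde E)=\tr(\Pi\otimes E^\top PE)
=(N-1)\tr(E^\top PE).\qedhere
\]
\end{proof}

\begin{rem}\label{rem_cases}
Let $c_*:=2/(\lambda_2^2+\lambda_2\lambda_N+\lambda_N^2)$, so that
$c_*<2/\lambda_N^2$. Since
\[
f(\lambda_N)-f(\lambda_2)=2c\,(\lambda_N-\lambda_2)(1-c/c_*),
\]
the coefficient of $PBB^\top P$ in \eqref{riccati} is
\[
-\rho=\begin{cases}
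c^2\lambda_2^3-2c\lambda_2,& 0<c\le c_*,\\
c^2\lambda_N^3-2c\lambda_N,& c_*<c<2/\lambda_N^2 .
\end{cases}
\]
In these two ranges, Theorem~\ref{main} gives exactly the first and the
second design theorem at the end of Section~5 of \citet{JTC2018}, with the
same Riccati inequality, trace condition and gain.
\end{rem}

\begin{rem}\label{rem_directed}
The eigenvalues of $\Lap$ enter the proof only through the $N\times N$
inequalities \eqref{graph_ineq}, so the argument also works when the network
cannot be decoupled. Keep the agents and the output $\zeta$, but use
$u=(H\otimes K)x$, where $H$ is the Laplacian of a strongly connected,
weight-balanced directed graph on the same nodes. This $H$ need not be
diagonalizable or commute with $\Lap$. Since $\Pi H=H$, the two identities in
the proof hold with $2c\Lap$ replaced by $c(H+H^\top)$ and $\Lap^3$ by
$H^\top\Lap H$. Synchronization and \eqref{bound} therefore follow for
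$K=-cB^\top P$ and any solution $P\ge0$ of \eqref{riccati}, provided that
$c>0$ and $\rho>0$ satisfy
\[
c(H+H^\top)-c^2H^\top\Lap H\ge\rho\,\Pi .
\]
Such a $\rho$ exists for every sufficiently small $c>0$, because
$H\mathbf{1}=0$ and $H+H^\top$ is the Laplacian of a connected undirected
graph. This symmetrization of a balanced graph is taken from \citet{OM2004}.
\end{rem}

\section{Conclusion}\label{sec_concl}

We have proved the two design theorems of \citet{JTC2018} for identical
stabilizable agents on a connected undirected graph, with the cost in
standard form. Two inequalities for the Laplacian turn the Riccati inequality
of one agent into the dissipation inequality \eqref{dissipation} for the
network. Its decay term gives synchronization and its output term gives the
cost bound, in which the factor $N-1$ is the trace of the projection $\Pi$.
The necessary and sufficient conditions for a general gain $K$, which are
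intermediate results of that paper, are neither used nor reproved here.

\begin{thebibliography}{99}

\bibitem[Chang and Peng(1972)]{CP1972}
Chang, S.S.L. and Peng, T.K.C. (1972).
Adaptive guaranteed cost control of systems with uncertain parameters.
\emph{IEEE Transactions on Automatic Control}, 17(4), 474--483.

\bibitem[Gao et~al.(2023)]{GJLH2023}
Gao, Y., Jiao, J., Li, Z., and Hirche, S. (2023).
$H_2$ suboptimal containment control of homogeneous and heterogeneous
multi-agent systems. arXiv:2311.11337.

\bibitem[Jiao et~al.(2018)]{JTC2018}
Jiao, J., Trentelman, H.L., and Camlibel, M.K. (2018).
A suboptimality approach to distributed $\mathcal{H}_2$ optimal control.
arXiv:1804.07382.

\bibitem[Jiao et~al.(2020a)]{JTC2020a}
Jiao, J., Trentelman, H.L., and Camlibel, M.K. (2020a).
A suboptimality approach to distributed linear quadratic optimal control.
\emph{IEEE Transactions on Automatic Control}, 65(3), 1218--1225.
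arXiv:1803.02682.

\bibitem[Jiao et~al.(2020b)]{JTC2020b}
Jiao, J., Trentelman, H.L., and Camlibel, M.K. (2020b).
A suboptimality approach to distributed $\mathcal{H}_2$ control by dynamic
output feedback. \emph{Automatica}, 121, 109164.

\bibitem[Kleinman(1968)]{Kleinman1968}
Kleinman, D.L. (1968).
On an iterative technique for Riccati equation computations.
\emph{IEEE Transactions on Automatic Control}, 13(1), 114--115.

\bibitem[Li et~al.(2010)]{LDCH2010}
Li, Z., Duan, Z., Chen, G., and Huang, L. (2010).
Consensus of multiagent systems and synchronization of complex networks: A
unified viewpoint.
\emph{IEEE Transactions on Circuits and Systems I}, 57(1), 213--224.

\bibitem[Li et~al.(2011)]{LDC2011}
Li, Z., Duan, Z., and Chen, G. (2011).
On $H_\infty$ and $H_2$ performance regions of multi-agent systems.
\emph{Automatica}, 47(4), 797--803.

\bibitem[Olfati-Saber and Murray(2004)]{OM2004}
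Olfati-Saber, R. and Murray, R.M. (2004).
Consensus problems in networks of agents with switching topology and
time-delays.
\emph{IEEE Transactions on Automatic Control}, 49(9), 1520--1533.

\bibitem[Scardovi and Sepulchre(2009)]{SS2009}
Scardovi, L. and Sepulchre, R. (2009).
Synchronization in networks of identical linear systems.
\emph{Automatica}, 45(11), 2557--2562.

\bibitem[Willems(1972)]{Willems1972}
Willems, J.C. (1972).
Dissipative dynamical systems, Part I: General theory.
\emph{Archive for Rational Mechanics and Analysis}, 45(5), 321--351.

\bibitem[Wu and Chua(1995)]{WC1995}
Wu, C.W. and Chua, L.O. (1995).
Synchronization in an array of linearly coupled dynamical systems.
\emph{IEEE Transactions on Circuits and Systems I}, 42(8), 430--447.

\bibitem[Xi et~al.(2018)]{XFLZ2018}
Xi, J., Fan, Z., Liu, H., and Zheng, T. (2018).
Guaranteed-cost consensus for multiagent networks with Lipschitz nonlinear
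dynamics and switching topologies. arXiv:1802.07916.

\end{thebibliography}

\end{document}
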